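\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathcal F}}

\begin{document}

\title{On the poissonisation of all occupancy counts at once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the poissonisation error in the infinite occupancy scheme, maximised
over all multiplicities $k$. For arbitrary cell probabilities, a series test
gives its almost sure upper limit. Under regular variation with index
$\theta<1/2$, the error is eventually at most $\lfloor 3/(1-2\theta)\rfloor$ for
the numbers of cells with exactly $k$ balls, and at most
$(2\theta/(1-\theta)+o(1))\ln\ln n/\ln\ln\ln n$ for the numbers of cells with at
least $k$ balls. We construct distributions attaining both bounds. The rates
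found by Chebunin for fixed $k$ hold uniformly in $k$ if $\theta\ne1/2$, and an
example shows that they need not if $\theta=1/2$.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent, with $\PP(X_j=i)=p_i$ and
$p_1\ge p_2\ge\dots>0$. We regard $X_j$ as the cell that receives ball $j$. If
$J_i(n)$ of the first $n$ balls lie in cell $i$, the cumulative and the exact
occupancy counts at level $k\ge1$ are
\[
R^*_{n,k}=\#\{i: J_i(n)\ge k\},\qquad R_{n,k}=\#\{i: J_i(n)=k\}.
\]

Karlin (1967) studied these counts by stopping the same sequence after $P(n)$
balls, where $P$ is an independent Poisson process of rate one. This makes the
cells independent. His regularity condition is
\begin{equation}\label{reg}
\alpha(x):=\#\{i:p_i\ge1/x\}=x^\theta L(x),\qquad \theta\in[0,1],
\end{equation}
with $L$ slowly varying. Under (\ref{reg}), $\EE R^*_{P(x),k}$ has order
$\alpha(x)$ for fixed $k$, except that $\EE R^*_{P(x),1}\sim xL^*(x)$ when
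$\theta=1$. In that case $L^*(x)=\int_0^\infty y^{-1}e^{-1/y}L(xy)\,dy$ varies
slowly, and both $L$ and $L^*$ tend to zero. Gnedin, Hansen and Pitman (2007)
survey the subject.

Barbour and Gnedin (2009) bounded the total variation distance between the
vectors of the first several counts in the two schemes.

Chebunin (2017) compared the two schemes along a sample path. He showed that,
under (\ref{reg}) and for each fixed $k$,
\begin{equation}\label{Ch}
b_n(R^*_{n,k}-R^*_{P(n),k})\to0,\qquad b_n(R_{n,k}-R_{P(n),k})\to0
\quad\text{a.s.},
\end{equation}
where
\begin{equation}\label{bn}
b_n=\begin{cases}
o\bigl(\min\{n^{1/2-\theta}/(L(n)\ln\ln n),\ 1/\ln n\}\bigr),&\theta<1;\\
(nL^*(n)\ln\ln n)^{-1/2},&\theta=1,\ k=1;\\
(nL(n)\ln\ln n)^{-1/2},&\theta=1,\ k\ge2.
\end{cases}
\end{equation}

Buraczewski, Iksanov and Kotelnikova (2023) and Iksanov and Kotelnikova (2023)
proved laws of the iterated logarithm for $R^*_{n,k}$ and $R_{n,k}$,
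respectively, by transferring them from the poissonised scheme. There too $k$ is
fixed.

Buraczewski, Dovgay and Marynych (2020) allowed $k$ to grow with $n$, for
convergence in distribution and in probability.

We ask how much accuracy survives when no restriction is put on $k$. Define
\[
\Delta_n=\max_{k\ge1}|R_{n,k}-R_{P(n),k}|,\qquad
\Delta^*_n=\max_{k\ge1}|R^*_{n,k}-R^*_{P(n),k}|.
\]
We know of no earlier almost sure results on these quantities. They turn out to
depend on the spacings between the $p_i$, which (\ref{reg}) does not control.
For a set $I$ of $m\ge2$ cells, put
\[
p_I=\frac1m\sum_{i\in I}p_i,\qquad \gamma_I=\prod_{i\in I}\frac{p_i}{p_I}.
\]
Then $\gamma_I\le1$, with equality only when the $p_i$, $i\in I$, coincide. For
$u>0$ let
\[
\psi_m(u,k)=\frac{u^{(m-1)/2}}{1+kg_m(u)},\qquad
g_m(u)=\begin{cases}\sqrt u,&m=2;\\ u\ln(e+1/u),&m=3;\\ u,&m\ge4.\end{cases}
\]
Set $\Sigma_1=\Sigma_1^*=\infty$ and, for $m\ge2$,
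\[
\Sigma_m=\sum_{|I|=m}\sum_{k\ge1}\gamma_I^k\,\psi_m(p_I\wedge k^{-1},k),\qquad
\Sigma^*_m=\sum_{|I|=m}\sum_{k\ge1}\gamma_I^k\,\psi_m(p_I,k).
\]

\begin{Theorem}
For every distribution $(p_i)$, almost surely,
\[
\limsup_{n\to\infty}\Delta_n=\sup\{m:\Sigma_m=\infty\},\qquad
\limsup_{n\to\infty}\Delta^*_n=\sup\{m:\Sigma^*_m=\infty\}.
\]
\end{Theorem}

Our extremal examples come from one construction. Let (\ref{reg}) hold with
$0<\theta<1$. Split the cells into consecutive blocks, the block that starts at
$i$ having $\lceil i/\ln\ln(i+15)\rceil$ elements, and replace each $p_i$ by the
average over its block. We call the result the \emph{flattened} distribution.
Since $p_i$ varies regularly with index $-1/\theta$, flattening changes $p_i$
and $\alpha(x)$ only by factors $1+o(1)$.

\begin{Corollary}
{\rm(a)} If (\ref{reg}) holds with $\theta<1/2$, then
\[
\limsup_{n\to\infty}\Delta_n\le\Bigl\lfloor\frac3{1-2\theta}\Bigr\rfloor
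\quad\text{a.s.}
\]

{\rm(b)} For $0<\theta<1/2$, equality holds for the flattening of the Zipf law
$p_i\propto i^{-1/\theta}$. For $\theta=0$, it holds whenever $p_1=p_2=p_3$.

{\rm(c)} For the Zipf law itself, almost surely,
\[
\limsup_{n\to\infty}\Delta_n=\limsup_{n\to\infty}\Delta^*_n=
\begin{cases}1,&0<\theta<1/6;\\ 2,&1/6\le\theta<1/3;\\
\lfloor1/(1-2\theta)\rfloor,&1/3\le\theta<1/2.\end{cases}
\]
\end{Corollary}

So for $\theta<1/2$ all the exact counts are poissonised with bounded error, and
$b_n\Delta_n\to0$ a.s.\ for every $b_n\to0$. For the cumulative counts this is
false, and the next theorem gives the worst possible growth.

\begin{Theorem}
If (\ref{reg}) holds with $\theta<1/2$, then
\[
\limsup_{n\to\infty}\ \frac{\ln\ln\ln n}{\ln\ln n}\,\Delta^*_n\le
\frac{2\theta}{1-\theta}\quad\text{a.s.}
\]
Equality holds for every flattened distribution with $0<\theta<1/2$.
\end{Theorem}

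Finally, we find the indices for which (\ref{Ch}) is always uniform.

\begin{Theorem}
If (\ref{reg}) holds with $\theta\ne1/2$, then almost surely both convergences
in (\ref{Ch}) are uniform in $k\ge1$. For $\theta=1/2$, there are a distribution
satisfying (\ref{reg}) and a sequence satisfying (\ref{bn}) such that
$\limsup_n b_n\Delta^*_n=\infty$ a.s.
\end{Theorem}

\begin{Remark}
An error of size $m$ requires $m$ cells to reach the same level at nearly the
same time. Their relative arrival times form a random walk in dimension $m-1$,
which must hit a small ball. The three forms of $g_m$ correspond to dimensions
one, two and higher, as in the tests of Dvoretzky and Erd\H os (1951) and Spitzer
(1958). We estimate hitting probabilities by the classical method of counting
visits. The factor $\gamma_I^k$ is the cost of the drift caused by unequal
probabilities.
\end{Remark}

Sections 2--5 prove the four statements in turn. The lemmas are proved in the
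Appendix.

\section{Proof of Theorem 1}

The letters $c,C$ denote positive constants that may change from line to line.
Unless stated otherwise, they may depend on $m$ and on $(p_i)$. All the upper
limits above are a.s.\ constant, by the Hewitt--Savage law for the pairs
$(X_j,P(j)-P(j-1))$. So a lower bound need only be proved with positive
probability.

The function $\psi_m(u,k)$ increases in $u$ and decreases in $k$, and
\begin{equation}\label{scale}
\psi_m(\lambda u,k)\le\lambda^{(m-1)/2}\psi_m(u,k)\qquad(\lambda\ge1).
\end{equation}
In particular $\Sigma_m\le\Sigma_m^*$. For $u\le1$ and $m\ge2$, comparison with
an integral gives, with absolute constants,
\begin{equation}\label{H}
H_m:=1+\sum_{d=1}^K\min(1,Ku/d)^{(m-1)/2}\asymp1+Kg_m(u).
\end{equation}

We use a second Poisson process of rate one, independent of $P$ and of $(X_j)$,
with points $S_1<S_2<\dots$, and put $S_0=0$. Throw ball $j$ at time $S_j$, and
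let $T_{i,k}$ be the time at which cell $i$ receives its $k$th ball. The
sequences $(T_{i,k})_{k\ge0}$ are random walks with exponential steps of rates
$p_i$. They are independent of each other \emph{and of $P$}. Let $\FF_k$ be
generated by their first $k$ steps. Put
\[
W_n=(S_{n\wedge P(n)},S_{n\vee P(n)}],\qquad D_{n,k}=\#\{i:T_{i,k}\in W_n\}.
\]
Then
\begin{equation}\label{D}
|R^*_{n,k}-R^*_{P(n),k}|=D_{n,k},\qquad
|R_{n,k}-R_{P(n),k}|=|D_{n,k}-D_{n,k+1}|,
\end{equation}
so that $\Delta_n\le\Delta_n^*$.

The density of $T_{i,k}$ is $f_{p_i,k}$, where
$f_{p,k}(t)=p(pt)^{k-1}e^{-pt}/(k-1)!$. By Stirling's formula,
\begin{gather}
f_{p,k}(t)\le C\min\{p/\sqrt k,\ \sqrt k/t\}\le C\sqrt{p/t},\label{up}\\
f_{p,k}(t)\ge c_B\,p/\sqrt k\quad\text{if }|pt-k|\le B\sqrt k
\text{ and }pt\ge k/B,\label{low}
\end{gather}
where $C$ is absolute and $c_B$ depends only on $B$. Let
\[
\Phi(x)=\sum_i\min(1,p_ix)=\int_0^1\alpha(x/y)\,dy\asymp\EE R^*_{P(x),1}.
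\]
If $\alpha(x)\le Cx^\beta$ with $0<\beta<1$, then also $\Phi(x)\le Cx^\beta$. By
(\ref{up}),
\begin{equation}\label{sum}
\sum_i f_{p_i,k}(t)\le\frac C{\sqrt t}\cdot\frac{\Phi(t/k)}{\sqrt{t/k}}.
\end{equation}

For $t\ge1$ put
$\zeta(t)=1+t^{-1/2}\min\{t^{3/5},\ \sup_{s\le4t}|P(s)-s|\}$. The exponential
maximal inequality gives
\begin{equation}\label{zeta}
\sup_{t\ge1}\EE e^{c\zeta(t)^2}<\infty .
\end{equation}

\begin{Lemma}
Almost surely, $S_n\sim S_{P(n)}\sim n$, and the following hold for large $n$.

{\rm(a)} The length $|W_n|$ differs from $|P(n)-n|$ by at most $n^{1/3}$. Also
$|W_n|\le2\sqrt{n\ln\ln n}$, and $|W_n|\le\zeta(t)\sqrt t$ for all
$t\in[n/4,4n]$.

{\rm(b)} If $k>n^{1/4}$ and $T_{i,k}\in W_n$, then $3/4\le np_i/k\le4/3$.
\end{Lemma}

Part (a) shows that, almost surely for large $n$,
\begin{equation}\label{cover}
n-P(n)\ge2v>2n^{1/3}\quad\Longrightarrow\quad W_n\supset[S_n-v,S_n].
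\end{equation}

Write $V_{I,k}=\max_{i\in I}T_{i,k}-\min_{i\in I}T_{i,k}$ and, for an integer
$K\ge1$,
\[
E(I,K,w)=\{V_{I,k}\le w\text{ for some }k\in[K,2K)\}.
\]

\begin{Lemma}
Let $|I|=m\ge2$, $u,q>0$ and $w=\sqrt{Ku}/q$. Suppose that
$|\ln(p_i/q)|\le2/\sqrt K$ for $i\in I$. Then, with absolute constants:

{\rm(a)} $\PP(V_{I,k+d}\le2w\mid\FF_k)\le(CKu/d)^{(m-1)/2}$ for $k\ge0$,
$d\ge1$.

{\rm(b)} For $1\le d\le2K$, the probability that $V_{I,d}\le w$ and
$T_{i,d}\in[d/q,3d/q]$ for all $i\in I$ is at least
$c^m\min(1,Ku/d)^{(m-1)/2}$.

{\rm(c)} $\PP(E(I,K,w)\mid\FF_{\lfloor K/2\rfloor})\le C^mK\psi_m(u,K)$.
\end{Lemma}

Call $I$ \emph{balanced} if $\max_Ip_i\le2\min_Ip_i$.

\begin{Lemma}
If $I$ is balanced, $|I|=m\ge2$ and $u>0$, then, with an absolute $C$,
\[
\PP\bigl(E(I,K,\sqrt{Ku}/p_I)\bigr)\le C^me^{4mu}\gamma_I^{K/2}K\psi_m(u,K).
\]
\end{Lemma}

To treat the two series together, let $u(p,k)$ mean $p$ in the cumulative case
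and $p\wedge k^{-1}$ in the exact case. For integers $j,b\ge0$ define the
\emph{cluster}
\[
A_{j,b}=\{i:\ b\le2^j\ln(1/p_i)<b+2\}
\]
and its parameters
\[
K=4^j,\quad q=e^{-b/2^j},\quad N=|A_{j,b}|,\quad
h_{j,b}=\binom Nm K\psi_m(u(q,K),K).
\]

\begin{Lemma}
Let $m\ge2$. If the series in question, $\Sigma_m^*$ or $\Sigma_m$, diverges,
then $\sum_{j,b}h_{j,b}=\infty$.
\end{Lemma}

\begin{proof}[Proof of Theorem 1]
Since $\sum_kkR_{n,k}=n$, we have $\Delta_n\ge1$ whenever $P(n)\ne n$. So both
upper limits are at least one. Fix $m\ge2$. Steps 1--3 show that convergence of
a series makes the corresponding upper limit less than $m$. Steps 4--6 prove the
converse.

Say that an $m$-set $I$ \emph{meets at $(n,k)$} if $T_{i,k}\in W_n$ for all
$i\in I$. For given $I$ and $k$, this happens for only finitely many $n$.

\medskip\noindent\emph{Step 1. Levels $k\le n^{1/4}$.}
Suppose that $I$ meets at such an $(n,k)$, with $n$ large. Then
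$t=\min_IT_{i,k}$ satisfies $t\ge k^3$ and $V_{I,k}\le\zeta(t)\sqrt t$. We bound
the probability of these two inequalities. For $t\ge k^3$ and
$t\le s\le t+2t^{3/5}$ we have $f_{p,k}(s)\le e^2f_{p,k}(t)$. Moreover
$\prod_If_{p_i,k}=\gamma_I^kf_{p_I,k}^m$. By (\ref{zeta}), (\ref{up}) and
Markov's inequality for the $m$th moment, the probability is at most
\[
C\gamma_I^k\int_{k^3}^\infty t^{(m-1)/2}f_{p_I,k}(t)^m\,dt
\le C\gamma_I^k\,p_I^{(m-1)/2}\min\{1,(k^2p_I)^{-m}\}.
\]
Since $g_m(u)\le C\sqrt u$ for $u\le1$, this is at most
$C\gamma_I^k\psi_m(p_I\wedge k^{-1},k)$. Hence, if $\Sigma_m<\infty$, there are
a.s.\ finitely many meetings with $k\le n^{1/4}$.

\medskip\noindent\emph{Step 2. Levels $k>n^{1/4}$.}
Suppose that $I$ meets at such an $(n,k)$, with $n$ large. Let $K\ge4$ be the
power of two with $K\le k<2K$, and let $t=K/p_I$. By Lemma 1, $I$ is balanced,
$3n/8\le t\le4n/3$, and $E(I,K,\zeta(t)\sqrt t)$ occurs. Condition on $P$ and
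apply Lemma 3 with $u=\zeta(t)^2p_I$. By (\ref{scale}) and (\ref{zeta}),
\begin{equation}\label{high}
\PP\bigl(E(I,K,\zeta(t)\sqrt t)\bigr)\le C\gamma_I^{K/2}K\psi_m(p_I,K)
\le C\sum_{K/4<l\le K/2}\gamma_I^l\psi_m(p_I,l),
\end{equation}
provided that $p_I$ is below a constant depending on $m$. This proviso excludes
finitely many balanced sets.

Let $\Sigma^*_m<\infty$. Then the bounds (\ref{high}) are summable over $I$ and
$K$. Also $\gamma_I<1$ for every $I$, because $\sum_k\psi_m(p,k)=\infty$. So each
excluded set contains cells $i,i'$ with $T_{i,k}/T_{i',k}\to p_{i'}/p_i\ne1$,
and it meets only finitely often. Together with Step 1, this gives
$\limsup\Delta_n^*<m$.

\medskip\noindent\emph{Step 3. Exact counts.}
Let $\Sigma_m<\infty$, and first take $m\ge4$. If $\Delta_n\ge m$, there are a
level $l\ge1$ and an $m$-set $I$ whose cells all hold exactly $l$ balls at one
end of $W_n$, while none does at the other end. Then $I$ meets at $(n,l)$ or at
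$(n,l+1)$.

The pairs with $l\le1/p_I$ are covered by Steps 1 and 2. Indeed, for them
$K/2\le1/p_I$, so the right side of (\ref{high}) consists of terms of
$\Sigma_m$, and the excluded sets give finitely many such pairs. For $l>1/p_I$,
note that the first $ml$ balls falling in $I$ are shared equally. This has
probability
\[
\frac{(ml)!}{(l!)^m\,m^{ml}}\,\gamma_I^l\le C\gamma_I^l\,l^{-(m-1)/2}
=2C\gamma_I^l\psi_m(1/l,l),
\]
which is summable over these pairs. Thus $\limsup\Delta_n<m$.

For $m\le3$ we check that $\Sigma_m^*<\infty$, which suffices. Only the terms
with $k>1/p_I$ differ in the two series. For $m=2$, use
$\psi_2(p_I,k)\le1/k\le2\psi_2(1/k,k)$. For $m=3$ we have
\[
\psi_3(1/k,k)\asymp\frac1{k\ln k},\qquad \psi_3(p_I,k)\le\frac1{k\ln(1/p_I)}.
\]
So the terms of $\Sigma_3^*$ with $k\le M_I:=\lfloor p_I^{-2}\rfloor$ sum to at
most $C\Sigma_3$. For a given $I$, those with $k>M_I$ sum to at most
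$C\gamma_I^{M_I}/(1-\gamma_I^{M_I})$. On the other hand, the terms of $\Sigma_3$
with $1/p_I<k\le M_I$ sum to at least $c\gamma_I^{M_I}$, whence
$\sum_I\gamma_I^{M_I}<\infty$. Also every $\gamma_I<1$, since
$\sum1/(k\ln k)=\infty$. Therefore $\Sigma_3^*<\infty$.

\medskip\noindent\emph{Step 4. The lower bound when $\alpha(x)/\sqrt x$ is
unbounded.}
For infinitely many $n$ there is then a set $B$ of $\lfloor\sqrt n\rfloor$ cells
with $p_i\in[1/n,2/n)$. Let $B'$ consist of the cells of $B$ that are empty after
$n$ balls. For large $n$ we have $\EE|B'|\ge|B|/10$. So, with probability at
least $c$, all of the following hold:
\begin{itemize}
\item $|B'|\ge|B|/20$ and $J_1(n)\ge2$;
\item $\sqrt n\le P(n)-n\le2\sqrt n$;
\item at least $p_1\sqrt n/2$ of the balls $n+1,\dots,P(n)$ fall in
$B'\cup\{1\}$.
\end{itemize}
Condition on everything except the allocation of these last balls within
$B'\cup\{1\}$. Each goes to $B'$ independently, with probability of order
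$n^{-1/2}$. Consider two outcomes: none goes to $B'$; exactly $2m$ go to $B'$,
into distinct cells. Both have conditional probability at least $c$, and their
values of $R_{P(n),1}$ differ by $2m$. Hence $\PP(\Delta_n\ge m)\ge c$ for
infinitely many $n$. As $m$ is arbitrary, both upper limits are infinite.

\medskip\noindent\emph{Step 5. One cluster.}
From now on, $\alpha(x)\le C\sqrt x$. By (\ref{sum}),
\begin{equation}\label{C0}
\sum_if_{p_i,k}(s)\le C_0/\sqrt s\qquad\text{for all }k\ge1,\ s>0.
\end{equation}
Fix $\eta\in(0,1)$ with $20\eta C_0\le1$. Take a cluster $A=A_{j,b}$ with
$N\ge m$ and with $t=K/q$ larger than a suitable constant. Put
\[
u=\eta^2u(q,K),\qquad w=\sqrt{Ku}/q\le\eta\sqrt t .
\]
For an $m$-set $I\subset A$ and $k\in[K,2K)$, let $G_{I,k}$ be the event that
$V_{I,k}\le w$ and $\tau:=\max_IT_{i,k}\in[t,6t]$. In the exact case, require
also that
\begin{equation}\label{iso}
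T_{i,k+1}\notin[\tau-5\eta\sqrt t,\tau]\qquad\text{for every }i\ge1.
\end{equation}

We claim that $\PP(G_{I,k})\ge cu^{(m-1)/2}$. Without (\ref{iso}), this is Lemma
2(b). In the exact case $w\le1/q$. Given $(T_{i,k})_{i\in I}$, each $i\in I$ then
has $T_{i,k+1}>\tau$ with probability at least $e^{-1}$. Independently, by
(\ref{C0}), all the other cells satisfy (\ref{iso}) with probability at least
$1/2$. The claim follows.

Let $Z$ be the number of events $G_{I,k}$ that occur, and put
\[
\mu=N^mKu^{(m-1)/2},\qquad \nu=N\sqrt u\le\alpha(e^2/q)\sqrt q\le C.
\]
Then $\EE Z\ge c\mu$. To bound $\EE Z^2$, enlarge $G_{I,k}$ to
$\{V_{I,k}\le w\}$, which has probability at most $Cu^{(m-1)/2}$. Disjoint sets
give independent events. If $|I\cap I'|=r\ge1$ and $d\ge0$, apply Lemma 2(a) to
the common cells and (\ref{up}) to the other cells of $I'$. This gives
\[
\PP(V_{I',k+d}\le w\mid V_{I,k}\le w)\le
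C\min(1,Ku/d)^{(r-1)/2}\,u^{(m-r)/2},
\]
where the minimum is $1$ for $d=0$. With $H_r$ as in (\ref{H}) and $H_1=K+1$, we
obtain
\[
\EE Z^2\le C\mu\Bigl(\mu+\sum_{r=1}^m\nu^{m-r}H_r\Bigr).
\]
The terms with $r\le2$ are at most $C(1+\mu)$. Those with $r\ge4$ or $r=m$ are
at most $CH_m$. If $r=3<m$, the term is at most
$C+C\nu^{m-3}Ku\ln(e+1/u)$. This is at most $C(1+\mu)$ when
$N^3\ge\ln(e+1/u)$. Otherwise $\nu\ln(e+1/u)\le C$, and it is at most
$C(1+Ku)\le CH_m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Z}
\PP(Z>0)\ge\frac{c\mu}{\mu+H_m}\ge c\min(1,h_{j,b}).
\end{equation}

\medskip\noindent\emph{Step 6. Infinitely many clusters.}
Let $F_{j,b}$ be the event that $Z>0$ and
\[
2\eta\sqrt t\le s-P(s)\le4\eta\sqrt t\qquad\text{for all }s\in[t/2,7t].
\]
The displayed event is independent of $Z$. By the invariance principle, its
probability is at least $c$ for large $t$. So
$\PP(F_{j,b})\ge c\min(1,h_{j,b})$ by (\ref{Z}).

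Suppose that the series diverges. Only finitely many pairs $(j,b)$ have $t$
below a given bound. By Lemma 4, we can restrict $b$ to one parity and still
have $\sum\PP(F_{j,b})=\infty$.

The event $F_{j,b}$ is contained in
$\widehat F_{j,b}=\bigcup_{I\subset A,\,|I|=m}E(I,K,w)$. The latter belongs to
$\FF_{2K}$ and involves only the cells of $A$. By Lemma 2(c),
\[
\PP(\widehat F_{j,b}\mid\FF_{\lfloor K/2\rfloor})\le C\min(1,h_{j,b}).
\]
The retained clusters with the same $j$ are disjoint, and $2K\le K'/2$ when
$j<j'$. Hence any two distinct retained events satisfy
$\PP(F\cap F')\le C\,\PP(F)\PP(F')$. By Kochen and Stone (1964), this inequality
and the divergence of $\sum\PP(F)$ imply that infinitely many of the events occur
with positive probability.

If $F_{j,b}$ occurs and $t$ is large, choose an event $G_{I,k}$ that occurs, and
define $n$ by $S_n=\tau$. Then $n\in[t/2,7t]$, and Lemma 1(a) gives
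\[
[\tau-\eta\sqrt t,\tau]\subset W_n\subset[\tau-5\eta\sqrt t,\tau].
\]
Thus $D_{n,k}\ge m$, and in the exact case also $D_{n,k+1}=0$. By (\ref{D}), the
upper limit in question is at least $m$.
\end{proof}

\section{Proof of Corollary 1}

Let $\rho_I=\ln(\max_Ip_i/\min_Ip_i)$ and $\delta_i=p_i/p_I-1$. The $\delta_i$
sum to zero and are at most $m-1$, so
$\ln\gamma_I\le-\sum_I\delta_i^2/(2m^2)$. Their range is at least
$1-e^{-\rho_I}$. Also $p_I\ge\max_Ip_i/m$. Therefore
\begin{equation}\label{gam}
\gamma_I\le e^{-c\min(1,\rho_I)^2},\qquad
\gamma_I\le m^m\prod_{i\in I}\frac{p_i}{\max_{i'\in I}p_{i'}}.
\end{equation}
The second bound gives
\begin{equation}\label{gamsum}
\sum_{|I|=m,\ \min I=i}\gamma_I\le C\,\Phi(1/p_i)^{m-1}.
\end{equation}

\begin{proof}[Proof of Corollary 1]
(a) Let $m>3/(1-2\theta)$, so that $m\ge4$. Choose $\beta>\theta$ with
$m(1-2\beta)>3$. We have $\sum_k\psi_m(p\wedge k^{-1},k)\le Cp^{(m-3)/2}$ and
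$\Phi(x)\le Cx^\beta$. By (\ref{gamsum}),
\[
\Sigma_m\le C\sum_ip_i^{(m-3)/2-(m-1)\beta}.
\]
This is finite, because the exponent exceeds $\beta$.

(b) Three equal probabilities make $\Sigma_3=\infty$. It remains to treat the
flattened Zipf law with $4\le m\le3/(1-2\theta)$. The block that starts at $i$
has $N\sim i/\ln\ln i$ cells of common probability $q\asymp i^{-1/\theta}$. For
large $i$, its $m$-subsets and the levels $k\le1/q$ contribute to $\Sigma_m$ at
least
\[
cN^mq^{(m-3)/2}\ge c(\ln\ln i)^{-m}.
\]
Some block starts in each large dyadic interval, so $\Sigma_m=\infty$.

(c) We have $\Sigma_m\le\Sigma_m^*\le\sum_Ip_I^{(m-1)/2}\gamma_I/(1-\gamma_I)$.
Let $\min I=i$ and $\max I=i+d$. For $d\le i$ there are at most $d^{m-2}$ such
sets, and $1-\gamma_I\ge c(d/i)^2$. For $d>i$, use $1-\gamma_I\ge c$ and
(\ref{gamsum}). Thus
\[
\Sigma_m^*\le C\sum_ii^{-(m-1)/(2\theta)}
\Bigl(i^{m-1}+i^2\sum_{d\le i}d^{m-4}\Bigr).
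\]
For $m=2$ this is finite if $\theta<1/6$. For $m\ge3$ it is finite if
$m(1-2\theta)>1$.

Conversely, the terms with $k=1$ and $d\le i$ give
$\Sigma_m\ge c\sum_{i\ge m}i^{(m-1)(1-1/(2\theta))}$, which is infinite if
$m(1-2\theta)\le1$. For $m=2$ and $1/6\le\theta<1/4$, take $I=\{i,i+1\}$ and
$k\le i^2$. Then $\gamma_I^k\ge c$ and $k\sqrt{p_I}\le C$, so
$\Sigma_2\ge c\sum_ii^{2-1/(2\theta)}=\infty$. Theorem 1 completes the proof.
\end{proof}

\section{Proof of Theorem 2}

Put $\Lambda_{n,k}=\sqrt{\ln\ln n}\;\Phi(n/k)/\sqrt{n/k}$.

\begin{Lemma}
Fix $\varepsilon>0$. For any distribution, almost surely for all large $n$ and
all $k$,
\[
D_{n,k}\le C(\Lambda_{n,k}+\ln n),
\]
and $D_{n,k}\le4/\varepsilon$ whenever $\Lambda_{n,k}\le n^{-\varepsilon}$. For
$k\ge2$, one may replace $\Phi$ by $\Phi_2(x)=\sum_i\min(1,p_ix)^2$.
\end{Lemma}

\begin{proof}[Proof of Theorem 2]
In this proof $m$ grows, and the constants do not depend on it.

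\medskip\noindent\emph{Upper bound.}
Fix $\beta\in(\theta,1/2)$ and $\sigma>2\beta/(1-\beta)$. For a large integer
$a$, put $\ell=\ln a$ and $m=\lceil\sigma\ell/\ln\ell\rceil$. Let
$2^a\le n<2^{a+1}$, so that $\ell\sim\ln\ln n$. By Lemma 5, $D_{n,k}$ is bounded
for $k\le n^{1/4}$.

Suppose that $D_{n,k}\ge m$ for some $k>n^{1/4}$. As in Step 2 above, there are
a balanced $m$-set $I$ and a power of two $K$ with $3n/8\le K/p_I\le4n/3$ such
that $E(I,K,|W_n|)$ occurs. Given $a$ and $I$, at most five values of $K$ are
possible. By Lemma 1(a), $|W_n|\le\sqrt{Ku}/p_I$ with $u=12\ell p_I$.

Group the balanced sets according to $p_I\in(q/2,q]$, where $q=2^{-b}$. A group
has at most
\[
\binom{\alpha(4/q)}m\le(Cq^{-\beta}/m)^m
\]
members, and it is empty unless $q\le Cm^{-1/\beta}$. In particular $u\le1$ for
large $a$. Since $K\psi_m(u,K)\le u^{(m-3)/2}$, Lemma 3 bounds the total
probability of the events $E(I,K,\sqrt{Ku}/p_I)$ by
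\[
\sum_{q\le Cm^{-1/\beta}}C^m\Bigl(\frac{q^{-\beta}}m\Bigr)^m(\ell q)^{(m-3)/2}
\le C^m(\ell m^{-1/\beta})^{(m-3)/2}=a^{-\sigma(1-\beta)/(2\beta)+o(1)}.
\]
Here the sum is geometric, the exponent of $q$ being at least one for large $a$.
The right side is summable in $a$, so $\Delta_n^*<m$ eventually. Now let
$\beta\downarrow\theta$ and $\sigma\downarrow2\theta/(1-\theta)$.

\medskip\noindent\emph{Lower bound.}
Take a flattened distribution and $0<\sigma<2\theta/(1-\theta)$. Put
$\ell=\ln a$ and $m=\lfloor\sigma\ell/\ln\ell\rfloor$. Let $I_a$ consist of $m$
cells from the first block that has at least $m$ cells. Their common probability
$q=q_a$ is nonincreasing for large $a$, and $q=m^{-1/\theta+o(1)}$. Put
\[
k_a=(a!)^3,\qquad t_a=k_a/q,\qquad v=\sqrt{mt_a}.
\]
Let $F_a$ be the event that
\[
T_{i,k_a}\in[t_a,t_a+v]\ \text{ for }i\in I_a,\qquad
s-P(s)\ge2v\ \text{ for }s\in[t_a/2,2t_a].
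\]
It belongs to the $\sigma$-field $\mathcal G_a$ generated by $\FF_{k_a}$ and
$(P(s))_{s\le2t_a}$.

By Chebyshev's inequality and the Borel--Cantelli lemma, a.s.\ for large $a$,
\[
\max_{i\in I_a}|qT_{i,k_{a-1}}-k_{a-1}|\le\sqrt{k_a},\qquad
|P(2t_{a-1})-2t_{a-1}|\le\sqrt{t_a}.
\]
Condition on $\mathcal G_{a-1}$ and assume these bounds. Since
$qv=\sqrt{mqk_a}\le\sqrt{k_a}$, (\ref{low}) applied to
$T_{i,k_a}-T_{i,k_{a-1}}$ shows that the first requirement of $F_a$ has
probability at least $(c\sqrt{mq})^m$.

The second requirement is independent of the first. It holds if $s-P(s)$ gains
at least $4v$ over $[2t_{a-1},t_a/2]$ and then stays within $v$ of its value at
$t_a/2$ until time $2t_a$. The gain has probability at least $e^{-Cm}$ by
Stirling's formula. The subsequent event has probability at least $1/2$ by
Kolmogorov's inequality. Hence, a.s.\ for large $a$,
\[
\PP(F_a\mid\mathcal G_{a-1})\ge c^m(mq)^{m/2}
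=a^{-\sigma(1-\theta)/(2\theta)+o(1)}.
\]
These bounds have infinite sum. By L\'evy's conditional Borel--Cantelli lemma,
$F_a$ occurs infinitely often.

On $F_a$, define $n$ by $S_n=\max_{I_a}T_{i,k_a}$. Then $n\sim t_a$ and
$\ln\ln n\sim\ell$, and (\ref{cover}) gives $\Delta_n^*\ge m$. Let
$\sigma\uparrow2\theta/(1-\theta)$.
\end{proof}

\section{Proof of Theorem 3}

\begin{proof}[Proof of Theorem 3]
By Lemma 5, almost surely,
\[
\Delta_n\le\Delta_n^*=O\Bigl(\ln n+\sqrt{\ln\ln n}\,\sup_{0<x\le n}
\frac{\Phi(x)}{\sqrt x}\Bigr).
\]
For $\theta<1/2$ the supremum is bounded. For $\theta>1/2$ it is
$O(\Phi(n)/\sqrt n)$ by regular variation. This settles $\theta<1$,
$\theta\ne1/2$, because then $\Phi(n)\asymp n^\theta L(n)$.

For $\theta=1$ we get $\Delta_n^*=O(L^*(n)\sqrt{n\ln\ln n})$. Since
$\Phi_2(x)\asymp\EE R^*_{P(x),2}\asymp xL(x)$, we get in the same way
$\max_{k\ge2}D_{n,k}=O(L(n)\sqrt{n\ln\ln n})$. Multiplied by the respective
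$b_n$, these bounds become $O(\sqrt{L^*(n)})$ and $O(\sqrt{L(n)})$. Both tend to
zero, and (\ref{D}) gives the assertion.

For $\theta=1/2$ we use the slowly varying function
\[
L_0(x)=\exp\{(\ln x)^{1/3}\cos((\ln x)^{1/3})\},
\]
a standard example of infinite oscillation (Bingham, Goldie and Teugels, 1989,
\S1.3). For large $i$, let $1/p_i$ be proportional to the value at $i$ of the
inverse of the eventually increasing function $\sqrt xL_0(x)$. Then flatten this
distribution. Now (\ref{reg}) holds with $L\sim CL_0$. Put
\[
b_n=\frac{\min\{1/(L(n)\ln\ln n),\ 1/\ln n\}}{\ln\ln n},
\]
which satisfies (\ref{bn}).

Let $x_r=\exp\{(2\pi r)^3\}$ and $y_r=\exp\{(2\pi r+\pi)^3\}$. The block that
contains cell $\alpha(x_r)$ has $N\sim\alpha(x_r)/\ln\ln\alpha(x_r)$ cells of
probability $q\sim1/x_r$. Since $L_0(x_r)=e^{2\pi r}$, we have
$N\sqrt q\ge e^{6r}$ for large $r$.

Put $k=\lceil qy_r\rceil$ and $t=k/q\sim y_r$. By (\ref{low}), each cell of the
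block has $T_{i,k}\in[t,t+\sqrt t]$ with probability at least $c\sqrt q$. So,
with probability tending to one, at least $ce^{6r}$ of them do. Independently,
with probability at least $c$, we have $s-P(s)\ge2\sqrt t$ throughout
$[t/2,2t]$.

With positive probability, both events occur for infinitely many $r$. For such
large $r$, (\ref{cover}) gives an $n\sim y_r$ with $\Delta_n^*\ge ce^{6r}$. Along
these $n$ we have $L(n)\to0$, so $b_n\asymp1/(r^3\ln r)$ and
$b_n\Delta_n^*\to\infty$. The zero--one law finishes the proof.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma 1]
The first assertion is the strong law of large numbers.

(a) Given $P$, the length $|W_n|$ is a sum of $|P(n)-n|$ standard exponential
variables. If $|P(n)-n|\le n^{3/5}$, it deviates from its mean by more than
$n^{1/3}$ with probability at most $2\exp(-cn^{1/15})$. The Borel--Cantelli lemma
and the law of the iterated logarithm for $P$ give all of (a).

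(b) Let $\Pi_i(t)=\#\{k\ge1:T_{i,k}\le t\}$. For large $n$, the relation
$T_{i,k}\in W_n$ implies $\Pi_i(0.99n)\le k\le\Pi_i(1.01n)$.

If $np_i>4k/3$, then $np_i>n^{1/4}$ and $\Pi_i(0.99n)\le3np_i/4$. At most $n$
cells satisfy the first inequality. For each of them, the second has probability
at most $\exp(-cn^{1/4})$.

If $np_i<3k/4$, then $\Pi_i(1.01n)\ge\max(n^{1/4},4np_i/3)$. A Poisson variable
$\xi$ satisfies $\PP(\xi\ge y)\le\EE\xi\cdot\PP(\xi\ge y-1)$ for $y\ge1$. So this
event has probability at most $Cnp_i\exp(-cn^{1/4})$.

Both bounds are summable over the relevant $i$ and $n$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
(a) Condition also on one of the $T_{i,k+d}$. Each of the others must fall in a
given interval of length $4w$. By (\ref{up}), this has probability at most
$Cwq/\sqrt d=C\sqrt{Ku/d}$.

(b) We have $|p_i/q-1|\le C/\sqrt K$ and $d\le2K$. By (\ref{low}), each
$T_{i,d}$ has density at least $cq/\sqrt d$ on $[d/q,(d+2\sqrt d)/q]$. Place one
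of them in the left half of this interval, and the others at most
$\min(w,\sqrt d/q)$ to its right.

(c) If $u\ge1$, then $K\psi_m(u,K)\ge1/3$ and there is nothing to prove. Let
$u<1$, and let $U$ count the $k\in[K,3K)$ with $V_{I,k}\le2w$. By (a),
\[
\EE(U\mid\FF_{\lfloor K/2\rfloor})\le C^mKu^{(m-1)/2}.
\]
On $E(I,K,w)$, let $\kappa$ be the first $k\ge K$ with $V_{I,k}\le w$. If the
increments of the $m$ walks over the next $d$ steps lie within $w$ of one
another, then $V_{I,\kappa+d}\le2w$. By (b) and the strong Markov property,
$\EE(U\mid\FF_\kappa)\ge c^mH_m$ on $E(I,K,w)$. Divide the two estimates and use
(\ref{H}).
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $\mathbb Q$ be the law under which all the walks of $I$ have rate $p_I$. Put
$\delta_i=p_i/p_I-1$. Then $\sum_I\delta_i=0$ and $\delta_i\le1$, so
$\gamma_I\le\exp(-\sum_I\delta_i^2/8)$. On the first $k$ steps, the density of
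the true law with respect to $\mathbb Q$ is
$\gamma_I^k\exp(-p_I\sum_I\delta_iT_{i,k})$. If $k\ge K$ and
$V_{I,k}\le\sqrt{Ku}/p_I$, this is at most
\[
\gamma_I^{K/2}\exp\Bigl\{\sum_{i\in I}
\bigl(\sqrt{Ku}\,|\delta_i|-K\delta_i^2/16\bigr)\Bigr\}
\le\gamma_I^{K/2}e^{4mu}.
\]
Split the event according to the first such $k$, and apply Lemma 2(c) under
$\mathbb Q$ with $q=p_I$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
Write $\phi(p,k)=\psi_m(u(p,k),k)$. This function is nondecreasing in $p$ and
nonincreasing in $k$. We use the elementary bounds (\ref{gam}).

If $\rho_I\le1$, then
\[
\sum_k\gamma_I^k\phi(p_I,k)\le C\sum_{k\le\rho_I^{-2}}\phi(p_I,k)
\le C\sum_{j:\,2^j\rho_I\le1}4^j\phi(p_I,4^j).
\]
For each $j$ in the last sum, $I$ lies in some cluster $A_{j,b}$, and then
$p_I\le q$. So these sets contribute at most $C\sum h_{j,b}$ to the series.

If $\rho_I>1$, then $\gamma_I\le1-c$, and $I$ contributes at most
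$C\gamma_Ip_I^{(m-1)/2}$. Let $n_a=\#\{i:a\le\ln(1/p_i)<a+1\}$. Put
$\lambda=(m-1)/(2m)$ and $v_a=n_ae^{-\lambda a}$. Grouping the sets by their
largest probability, we bound their total contribution by
\[
C\sum_ae^{-\lambda ma}\Bigl(\sum_{b\ge a}n_be^{a-b}\Bigr)^m
=C\sum_a\Bigl(\sum_{b\ge a}v_be^{-(1-\lambda)(b-a)}\Bigr)^m
\le C\sum_av_a^m,
\]
where the last step is Young's convolution inequality. Since $n_a\le|A_{0,a}|$,
we have $v_a^m\le C(h_{0,a}+e^{-a/2})$. Thus the whole series is at most
$C(1+\sum h_{j,b})$.
\end{proof}

\begin{proof}[Proof of Lemma 5]
Let $w=2\sqrt{n\ln\ln n}$. For large $n$, Lemma 1 places $W_n$ in one of the at
most $n$ intervals $[jw,(j+2)w]\subset[n/2,2n]$, and $D_{n,k}=0$ for $k>2n$.

The number of cells with $T_{i,k}$ in a given such interval is a sum of
independent indicators. By (\ref{sum}), its mean is at most $C\Lambda_{n,k}$. So
it reaches an integer $r\ge1$ with probability at most $(eC\Lambda_{n,k}/r)^r$.
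Take $r=\lceil e^2C\Lambda_{n,k}+4\ln n\rceil$ for the first assertion, and
$r=\lceil4/\varepsilon\rceil$ for the second. In both cases the bound is
$O(n^{-4})$. Sum over the intervals, over $k\le2n$ and over $n$.

For $k\ge2$, the identity $f_{p,k}(t)=\frac{pt}{k-1}f_{p,k-1}(t)$ and (\ref{up})
give
\[
f_{p,k}(t)\le C\,\frac{\sqrt k}{t}\min(1,pt/k)^2.
\]
So (\ref{sum}) holds with $\Phi_2$ in place of $\Phi$, and the same argument
applies.
\end{proof}

\bigskip
\footnotesize

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite
occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Bingham, N. H., Goldie, C. M., Teugels, J. L.}, 1989. Regular Variation.
Cambridge University Press.

{\sc Buraczewski, D., Dovgay, B., Marynych, A.}, 2020. Moderate parts in
regenerative compositions: the case of regular variation. arXiv:2006.10401.

{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2023. Laws of the iterated
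and single logarithm for sums of independent indicators, with applications to
the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite
occupancy scheme. arXiv:1712.03487.

{\sc Dvoretzky, A., Erd\H os, P.}, 1951. Some problems on random walk in space.
Proc. Second Berkeley Symp. Math. Statist. Probab., 353--367.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem
with infinitely many boxes: general asymptotics and power laws. Probab. Surv. 4,
146--171.

{\sc Iksanov, A., Kotelnikova, V.}, 2023. A law of the iterated logarithm for
small counts in Karlin's occupancy scheme. arXiv:2310.06087.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes.
J. Math. Mech. 17, 373--401.

{\sc Kochen, S., Stone, C.}, 1964. A note on the Borel--Cantelli lemma. Illinois
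J. Math. 8, 248--251.

{\sc Spitzer, F.}, 1958. Some theorems concerning 2-dimensional Brownian motion.
Trans. Amer. Math. Soc. 87, 187--197.

\end{document}
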